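# GRADIENT FLOW POLARIZES NORMALIZED ATTENTION EXACTLY WHEN ITS KERNEL PASSES A TAIL TEST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When values and softmax scores are trained together under logistic loss, from equal scores and ordered values, gradient flow drives the attention weights to a one-hot vector (Varre et al., 2026). We determine which normalizations $s_i=f(a_i)/\sum_j f(a_j)$ share this behavior. For positive increasing kernels $f$ that are convex or concave near $+\infty$, we give a necessary and sufficient condition on the two tails of $f$. If it holds, attention becomes one-hot from almost every initialization, for every number of tokens and every strictly decreasing margin loss that is smooth, has nonvanishing derivative, and is bounded below. This covers softmax and the normalized sigmoid, ELU, softplus and square kernels. If it fails, so does the one-hot limit, on an open set of initializations. For bounded kernels with polynomial tails of orders $r_-$ and $r_+$, the condition reads $1/r_- -1/r_+<1/2$. We also compute the exact leading term of the vanishing weights for the standard kernels.

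## 1 INTRODUCTION

Trained transformers often place most of a head's attention on a single token, called an attention sink (Xiao et al., 2024). Varre et al. (2026) showed that optimization alone can produce this pattern. They reduce a head trained on a constant target to the model $\mathbf V\sigma(a)$, with trainable values $\mathbf V$ and scores $a$. Their main theorem (Theorem 3.3 there) states that, under logistic loss, the softmax output converges to a one-hot vector, provided that the scores start equal and the value projections start strictly ordered.

Sinks are not specific to softmax. Gu et al. (2025) observe them for other positive kernels once the weights are normalized. For a general kernel, Varre et al. prove that the initial order of the tokens is preserved, and they report a one-hot limit for $f(a)=a^2$ in simulations. Their proof of the limit, however, relies on the exponential. This leaves a basic question open: *does normalization by itself force a single token to win, and if not, which kernels do?*

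We answer it for kernels whose derivative is eventually monotone. The results are as follows.

- We give a condition on $f$ that is necessary and sufficient for the one-hot limit (Theorem 3.2). Under it, the limit holds from almost every initialization, with no requirement that the scores start equal.
- We describe how polarization fails. If the condition is violated and $\inf f/\sup f=0$, then for every $k\ge2$ and all long enough contexts, attention converges to the uniform distribution on $k$ tokens from an open set of initializations (Theorem 3.3).
- We evaluate the condition explicitly (Corollary 3.4) and obtain exact rates (Theorem 3.5). For softmax on $p$ tokens with a unit target, the known bound $O(1/\log^2t)$ on each losing weight becomes $(2+o(1))/(p\log^2t)$.

### 1.1 Related Work

**Value–softmax dynamics.** The closest work is Varre et al. (2026). We use their model, their reduction to two vectors, and the coordinate $G=\int da/f'$ from their order-preservation result (Lemma E.1 there). Our Lemma A.2 is a form of their pairwise potential argument, and our conservation law extends their conservation of $\sum_ia_i$. The $O(1/\log^2t)$ bound is their Lemma C.1. Xu et al. (2026) study the softmax model under square loss and prove that every initialization has a limit in the interior of the simplex. Ran-Milo (2026) gives a complementary explanation of sinks, through tasks for which softmax transformers need them.

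**Other kernels.** Proposed replacements for the exponential include the sigmoid (Ramapuram et al., 2025), $\mathrm{elu}+1$ (Gu et al., 2025), and StableMax (Prieto et al., 2025). Normalized powers appear in policy optimization as the escort transform (Mei et al., 2020).

**Reparameterized flows.** Coordinates like $G$ are familiar from escort replicator dynamics (Harper, 2009) and from the correspondence between gradient flow and mirror descent (Amid & Warmuth, 2020). Our comparison arguments for linear second-order equations are of classical Sturm type (Hartman, 1964). We prove the versions we need.

## 2 PROBLEM SETUP

**Notation.** Tokens are indexed by $0,\dots,p-1$ with $p\ge2$, and $e_i$ is the $i$-th one-hot vector. We set $\operatorname{osc}v=\max_iv_i-\min_iv_i$. The relation $A\sim B$ means $A/B\to1$, and $A\asymp B$ means that $A/B$ lies between two positive constants.

**Kernels.** The following assumption holds throughout.

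**Assumption 2.1.** The kernel $f:(a_-,\infty)\to(0,\infty)$, where $-\infty\le a_-<\infty$, has a positive, locally Lipschitz derivative. For some $a_*>a_-$, the derivative is monotone on $[a_*,\infty)$, and $\int_{a_-}^{a_*}da/f'(a)=\infty$.

The integral condition keeps the scores inside the domain. It is automatic when $a_-=-\infty$, because Cauchy–Schwarz gives $(a_*-a)^2\le f(a_*)\int_a^{a_*}1/f'$. It also holds for $a^r$ on $(0,\infty)$ when $r\ge2$. We call $f$ of *convex type* if $f'$ is nondecreasing on $[a_*,\infty)$, and of *concave type* if it is nonincreasing there.

**The model and its gradient flow.** Let $Z=\sum_jf(a_j)$ and $s_i=f(a_i)/Z$. For a value matrix $\mathbf V$ with $p$ columns and a target $\beta_*\ne0$, the objective is
$$\mathcal L(\mathbf V,a)=\ell(\langle\beta_*,\mathbf Vs\rangle).$$
Here $\ell\in C^2(\mathbb R)$ is bounded below and $\ell'<0$. The logistic loss is $\ell(z)=\log(1+e^{-z})$.

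Put $u=\mathbf V^\top\beta_*/\|\beta_*\|$, $\bar u=\langle s,u\rangle$ and $\gamma=-\|\beta_*\|\,\ell'(\|\beta_*\|\bar u)>0$. In the time $\tau=\int_0^t\gamma$, gradient flow on $(\mathbf V,a)$ gives
$$\frac{du_i}{d\tau}=s_i,\qquad \frac{da_i}{d\tau}=\frac{f'(a_i)}{Z}(u_i-\bar u).\tag{1}$$
For every kernel and initialization, the flow is global, $\tau\to\infty$, and the loss tends to $\inf\ell$ (Lemma A.1).

**Adapted coordinates.** The function $G(a)=\int_{a_*}^a1/f'$ maps the domain of $f$ onto an interval $(-\infty,x_+)$, with $0<x_+\le\infty$. Define
$$x_i=G(a_i),\qquad F=f\circ G^{-1},\qquad \Phi(x)=\int_0^xF,\qquad H(X)=\int_{-X}^0F.$$
Then $F'(G(a))=f'(a)^2$, so $F$ is convex or concave on $[0,x_+)$ according to the type of $f$. The function $H$ depends only on the part of $f$ to the left of $a_*$.

In the time $d\theta=d\tau/Z$, with derivatives denoted by primes, (1) becomes
$$x_i'=u_i-\bar u,\qquad u_i'=F(x_i).\tag{2}$$
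Since $\sum_iF(x_i)(u_i-\bar u)=0$, the quantity
$$E=\sum_i\Phi(x_i)\tag{3}$$
is conserved.

## 3 POLARIZING EFFECT OF NORMALIZATION

### 3.1 A necessary and sufficient condition

**How discarded tokens protect the runner-up.** A score rises whenever its value exceeds the mean $\bar u$. Discarded tokens have low values, so any weight they retain lowers the mean. This can keep the second-best token above the mean forever.

The conservation law measures this effect. If the best tokens sit at height $x=y$ at time $\theta$, the discarded ones have sunk to a depth of about $\theta^2F(y)$. By (3), $\Phi(y)$ is then comparable to $H(\theta^2F(y))$. Meanwhile, a small gap $d$ between two of the best tokens grows like a solution of $d''=F'(y)d$. The runner-up is discarded only if the gap outgrows the height.

For $f$ of concave type, we therefore let $Y(\theta)>0$ be the unique solution of
$$YF(Y)=H\big(\theta^2F(Y)\big),\qquad\theta>0,\tag{4}$$
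with $Y(0)=0$. For $K\ge1$, let $w_K$ solve the linear equation
$$w_K''=F'\big(KY(\theta)\big)\,w_K,\qquad w_K(0)=0,\quad w_K'(0)=1.\tag{5}$$
Neither function depends on the loss, the initialization or the number of tokens.

**Definition 3.1.** The kernel satisfies condition (P) if it is of convex type, or if it is of concave type and
$$\limsup_{\theta\to\infty}\frac{w_K(\theta)}{Y(\theta)}=\infty\quad\text{for every }K\ge1.\tag{6}$$

We say that token $i$ *leads* if $u_i\ge u_j$, $a_i\ge a_j$ and $(u_i,a_i)\ne(u_j,a_j)$ for all $j\ne i$.

**Theorem 3.2 (Classification of polarizing kernels).** *Under Assumption 2.1, the following are equivalent.*

(a) ***Tail test.*** *The kernel satisfies (P).*

(b) ***A leader wins.*** *For every $p$, if token $i$ leads at initialization, then $s(t)\to e_i$.*

(c) ***Ordered initialization.*** *For every $p$, $s(t)$ converges to a one-hot vector whenever the initial scores are equal and $u_0(0)>\dots>u_{p-1}(0)$.*

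(d) ***Almost every initialization.*** *For every $p$, $s(t)$ converges to a one-hot vector for all $(\mathbf V(0),a(0))$ in an open set of full Lebesgue measure.*

The one-hot limit of Varre et al. (2026) is statement (c) for $f=\exp$ and the logistic loss. An exceptional set in (d) is unavoidable, since tokens that start identical remain identical.

Part (b) is proved in Appendix C by making the race between gap and height precise. Part (d) needs a further idea, because one token could keep the best value while another keeps a higher score forever. A maximum principle shows that, for fixed initial scores, the map $u(0)\mapsto u(\theta)$ never decreases distances in the seminorm $\operatorname{osc}$, and hence never decreases volume. Trajectories without a leader are squeezed into sets of vanishing volume, so they start in a null set (Appendix D).

### 3.2 When polarization fails

If $\inf f/\sup f>0$, all weights stay bounded away from zero and no one-hot limit is possible. In every other case the model can represent weights arbitrarily close to one-hot, but training need not find them.

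**Theorem 3.3 (Shared sinks).** *Suppose that (P) fails and $\inf f/\sup f=0$. There is a constant $C_f$ such that, for all $k\ge2$ and $p\ge C_fk$,*
$$s(t)\longrightarrow\frac1k(e_0+\dots+e_{k-1})$$
*on a nonempty open set of initializations. This set contains initializations with equal scores and strictly ordered values.*

The proof is in Appendix E. The next corollary locates the boundary between the two behaviors.

**Corollary 3.4 (Explicit thresholds).** *Let $f$ satisfy Assumption 2.1.*

(a) ***Light left tails.*** *If $\liminf_{X\to\infty}H(X)/\sqrt X=0$, then (P) holds. This is the case if $f'/f^{3/2}\to\infty$ as $a\downarrow a_-$, and in particular if $f$ is log-concave.*

(b) ***Optimality.*** *If $\liminf_{X\to\infty} H(X)/\sqrt X>0$, then $f$ can be modified on $(a_*,\infty)$ so that (P) fails.*

(c) ***Polynomial tails.*** *Suppose $a_-=-\infty$, $\inf f=0$, and $f'(a)\asymp|a|^{-1-r_\pm}$ as $a\to\pm\infty$, where $r_\pm>0$. Then (P) holds if and only if*
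$$\frac1{r_-}-\frac1{r_+}<\frac12.$$

(d) ***Slow growth.*** *Suppose $\inf f>0$ and $f(a)=(\log a)^q$ for large $a$, where $q>0$. Then (P) holds if and only if $q>1$.*

### 3.3 Rates

**Theorem 3.5 (Exact asymptotics).** *Consider any trajectory with $s\to e_0$, and let $j\ne0$.*

(a) ***Exponential left tails.*** *Suppose $a_-=-\infty$ and $f'/f\to g_\pm$ at $\pm\infty$, with $0<g_-<\infty$ and $0\le g_+<\infty$. Then*
$$s_j\sim\frac{2}{\big(g_-^2+(p-1)g_+^2\big)\tau^2}.$$

(b) ***The square kernel.*** *If $f(a)=a^2$, then $\log s_j\sim-2\tau^2/\|a(0)\|^2$.*

(c) ***Training time.*** *Under logistic loss, $\tau\sim(\log t)/\|\beta_*\|$.*

Corollary 3.4 and Theorem 3.5 are proved in Appendix F.

## 4 IMPLICATIONS FOR THE CHOICE OF ATTENTION KERNEL

**The standard kernels all polarize.** The exponential, softplus, $\mathrm{elu}+1$ and the powers $a^r$ with $r\ge2$ are of convex type. So is StableMax, which equals $1/(1-a)$ for $a<0$ and $1+a$ for $a\ge0$. The sigmoid and the Gaussian distribution function are covered by Corollary 3.4(a). The kernel $\frac12+\frac1\pi\arctan a$ is covered by part (c).

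For $f(a)=a^2$, the flow commutes with changing the sign of any score. The one-hot limit observed by Varre et al. therefore holds for almost every initialization with scores in $\mathbb R^p$.

**What the exponential contributes.** Under logistic loss with $\|\beta_*\|=1$, Theorem 3.5 gives the following total weight outside the sink.

| Kernel | $1-s_0(t)$ |
|---|---|
| exponential | $\sim 2(1-1/p)/\log^2t$ |
| sigmoid, softplus, $\mathrm{elu}+1$ | $\sim2(p-1)/\log^2t$ |
| square | $\exp\big(-(2+o(1))\log^2t/\lVert a(0)\rVert^2\big)$ |

Replacing softmax by a normalized sigmoid thus multiplies the asymptotic leak by exactly $p$, and it does not remove the sink.

**Preventing a single sink.** Take a kernel as in Corollary 3.4(c) with $r_-=1$ and $r_+=2$. In long contexts it supports stable sinks shared by several tokens. Positivity and normalization alone are therefore not enough for a one-hot limit.

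## 5 CONCLUSION

Whether normalized attention collapses onto one token is decided by a comparison between the two tails of its kernel. The left tail determines how far the discarded tokens lift the remaining ones, and the right tail determines how fast those separate. Our results concern gradient flow on the reduced model, and the rates are asymptotic. They do not cover kernels that change sign, kernels whose scores can reach a zero of $f$ in finite time, or kernels whose derivative is not eventually monotone.

---

**Organization of the appendix.** Appendix A collects facts valid for all kernels. Appendix B shows that $Y$ gives the height of the best tokens for kernels of concave type. Appendices C and D prove the implications (a)⇒(b) and (a)⇒(d) of Theorem 3.2. Appendix E proves Theorem 3.3 and completes the equivalence. Appendix F treats the thresholds and rates.

## A PRELIMINARIES ON THE FLOW

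**Standing notation.** Let $m=\inf f$. Constants $C$ may depend on the trajectory and change from line to line. The function $H$ is increasing and concave with $H(0)=0$. Hence $H(X)/X$ is nonincreasing, with limits $F(0)$ at $0$ and $m$ at $\infty$.

**Lemma A.1 (Existence and time scales).** *The solution of (1) exists for all $\tau\ge0$, the map $t\mapsto\tau$ is a bijection of $[0,\infty)$, and $\mathcal L\to\inf\ell$.*

*Proof.* By (1),
$$\frac{d\bar u}{d\tau}=\|s\|^2+\Big\|\frac{da}{d\tau}\Big\|^2\ge\frac1p,\qquad\bar u\le\max_iu_i(0)+\tau.$$
Thus $a$ and $u$ are bounded on bounded $\tau$-intervals. By (3), $\max_ix_i\ge\min_ix_i(0)$ at all times, so $Z$ is bounded below. Therefore $dx_i/d\tau=(u_i-\bar u)/Z$ is bounded on bounded intervals, and the scores stay away from $a_-$ there. This gives global existence, and $\bar u\to\infty$.

Next, $\int_0^\infty\gamma\,d\tau\le p\int\gamma\,d\bar u<\infty$, because $\ell$ is bounded below. The time $t(\tau)=\int_0^\tau1/\gamma$ is finite for finite $\tau$, and it tends to infinity because $\tau^2\le t(\tau)\int_0^\tau\gamma$. ∎

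The time $\theta$ ranges over an interval $[0,\theta_*)$ with $\int_0^{\theta_*}Z\,d\theta=\infty$. This is the maximal interval of existence for (2), and $\theta_*$ may be finite. "Eventually" means for $\theta$ close enough to $\theta_*$.

**Lemma A.2 (Pairs of tokens).** *The gap $d=x_i-x_j$ satisfies $d'=u_i-u_j$ and*
$$d''=F(x_i)-F(x_j)=c_{ij}d,\qquad c_{ij}=\int_0^1F'(x_j+\lambda d)\,d\lambda>0.$$
*Either $d\equiv0$, or both $d$ and $d'$ eventually have a constant nonzero sign. If at some time $d,d'\ge0$ and they are not both zero, then both are positive afterwards.*

*Proof.* The equation follows from (2). Unless $d\equiv0$, the pair $(d,d')$ never vanishes, and so $(dd')'=d'^2+c_{ij}d^2>0$. Hence $dd'$ vanishes at most once and is positive after any time at which it is nonnegative. Both claims follow by continuity. ∎

**Lemma A.3 (Comparison).** *Suppose $d''\ge cd$ and $v''\le cv$ on an interval starting at $T$, where $c\ge0$ is continuous.*

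(a) *If $d\ge v$ and $d'\ge v'$ at $T$, then $d\ge v$ throughout.*

(b) *If $d\ge0$, $v>0$ and $v'\ge0$ throughout, then $-d'\le C/v$.*

*Proof.* (a) Solutions of $y''=cy$ with nonnegative initial value and slope stay nonnegative. Apply variation of constants to $d-v$, which solves this equation with a nonnegative forcing term.

(b) The Wronskian $W=v'd-vd'$ has $W'=v''d-vd''\le0$, and $-vd'\le W$. ∎

**Lemma A.4 (Expansion).** *Let $(x,u)$ and $(\tilde x,\tilde u)$ solve (2) with $x(0)=\tilde x(0)$. While both exist,*
$$\operatorname{osc}\big(u(\theta)-\tilde u(\theta)\big)\ge\operatorname{osc}\big(u(0)-\tilde u(0)\big).$$

*Proof.* Let $\xi=x-\tilde x$ and $\omega=\operatorname{osc}\xi$. The two solutions have the same value of (3), and $\Phi$ is strictly increasing. Hence $\max_i\xi_i\ge0\ge\min_i\xi_i$ at all times.

Fix a time, and let $i$ and $j$ attain this maximum and minimum. At that time,
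$$(\xi_i-\xi_j)''=[F(x_i)-F(\tilde x_i)]-[F(x_j)-F(\tilde x_j)]\ge0.$$
So at every point, $\omega$ is touched from below by a $C^2$ function whose second derivative there is nonnegative. For $\varepsilon>0$, the function $\omega+\varepsilon\theta^2$ minus any affine function therefore has no interior local maximum. It follows that $\omega$ is convex.

The right derivative of $\omega$ at $0$ equals $\operatorname{osc}(u(0)-\tilde u(0))$. Its right derivative at $\theta$ equals $(\xi_i-\xi_j)'(\theta)$ for some pair, which is at most $\operatorname{osc}(u(\theta)-\tilde u(\theta))$. ∎

## B THE HEIGHT OF THE BEST TOKENS

In this section $f$ is of concave type. Then $x_+=\infty$, and for $y\ge0$ and $\lambda\ge1$,
$$F(\lambda y)\le\lambda F(y),\qquad yF'(y)\le F(y),\qquad \tfrac12yF(y)\le\Phi(y)\le yF(y).\tag{7}$$

**Lemma B.1 (The reference functions).**

(a) *$Y$ is well defined, continuous and nondecreasing, and $Y(\lambda\theta)\le\lambda^2Y(\theta)$ for $\lambda\ge1$.*

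(b) *We have $m\theta^2\le Y\le F(0)\theta^2$ and $Y/\theta^2\to m$. Also $Y\le CH(\theta^2)$, and $Y\asymp H(\theta^2)$ if $f$ is bounded.*

(c) *Let $y,b>0$. If $yF(y)\le bH(\theta^2F(y))$, then $y\le\max(1,b)Y$. If $yF(y)\ge bH(\theta^2F(y))$, then $y\ge\min(b,\sqrt b)Y$.*

(d) *We have $\theta\le w_K(\theta)\le\theta\exp\int_0^\theta hF'(KY(h))\,dh$. Condition (6) implies $m/\sup f=0$.*

*Proof.* Equation (4) reads $Y=\psi_\theta(Y)$, where $\psi_\theta(y)=H(\theta^2F(y))/F(y)$. This function is positive, continuous and nonincreasing in $y$, and $\psi_\theta\le\psi_{\lambda\theta}\le\lambda^2\psi_\theta$. These facts give (a).

For (b), note that $Y/\theta^2=H(X)/X$ at $X=\theta^2F(Y)$, and that $F(0)\le F(Y)\le\sup f$.

In the first claim of (c), $y\ge Y$ implies $y\le b\psi_\theta(y)\le bY$. In the second, $y\le Y$ implies $y\ge b\psi_\theta(y)\ge bY$. If instead $y\ge Y$, then (7) gives $(y/Y)^2YF(Y)\ge yF(y)\ge bYF(Y)$.

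For (d), $w_K$ is convex, so $\theta\le w_K\le\theta w_K'$ and $(\log w_K')'\le\theta F'(KY)$. If $m>0$ and $\sup f<\infty$, then
$$\int_0^\infty hF'(KY)\,dh\le\int_0^\infty hF'(mh^2)\,dh<\infty.$$
In that case $w_K=O(\theta)=O(Y)$, and (6) fails. ∎

**Lemma B.2 (Two-sided height bound).**

(a) *Every trajectory has $\theta_*=\infty$ and $\max_ix_i(\theta)\le KY(\theta)$ for $\theta\ge1$. The constant $K\ge1$ can be chosen uniformly on compact sets of initial states.*

(b) *Suppose $m/\sup f=0$ and $H(\infty)=\infty$. Suppose that $x_0$ is nondecreasing, that $\max_ix_i-x_0$ is bounded, and that there are $n\ge1$ tokens $j$ for which $x_j$ is eventually nonincreasing and smaller than $x_0$. Then these $x_j$ tend to $-\infty$, and eventually*
$$x_0\ge\min(b,\sqrt b)\,Y,\qquad b=\frac{n}{2^{11}(p-n)}.$$

*Proof.* (a) Take $T<\theta_*$ and $\theta\ge\max(1,T)$. Let $y$ be the larger of $1$ and the maximum of all the $x_i$ on $[0,T]$. On this interval, Lemma A.2 gives $\operatorname{osc}x\le C(1+\theta)+\theta^2F(y)$. Since $\max_ix_i\ge\min_ix_i(0)$, every $x_i$ is at least $-C\theta^2F(y)$.

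By (3) and (7), $yF(y)\le2\Phi(y)\le CH(\theta^2F(y))$. Here additive constants are absorbed using $H(\theta^2F(y))\ge H(F(0))>0$. Lemma B.1(c) gives $y\le KY(\theta)$, with constants that are locally uniform in the initial state. In particular $Z$ is bounded on bounded intervals, so $\theta_*=\infty$.

(b) For each of the $n$ tokens, the gap $d=x_0-x_j$ eventually has $d>0$, $d'\ge0$, and a positive nondecreasing second derivative. Thus $\liminf d/\theta^2>0$.

If $x_0$ were bounded, all coordinates would be bounded above while $\Phi(x_j)\to-\infty$, contradicting (3). So $x_0\to\infty$.

Moreover $F(x_j)/F(x_0)\to0$. This is clear if $f$ is unbounded. If $f$ is bounded, then $m=0$ and $x_0\le KY=o(\theta^2)$, so $x_j\to-\infty$ and $F(x_j)\to0$.

Write $X(\theta)=\theta^2F(x_0(\theta/2))$. Integrating $d''\ge F(x_0)/2$ twice over $[\theta/2,\theta]$ gives $d\ge X/16$ eventually. Also $x_0/X\le KY/X\to Km/\sup f=0$. Hence $x_j\le-X/32$ eventually.

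The other $p-n$ tokens eventually have $x_i\le2x_0$, so $\Phi(x_i)\le4x_0F(x_0)$. By (3), eventually
$$4(p-n)\,x_0F(x_0)\ge E+\frac n{32}H(X)\ge\frac n{64}H(X).$$
That is, $x_0F(x_0)\ge8bH(X)$.

Let $\rho=x_0/Y$ and $\rho_*=\min(b,\sqrt b)$. If $\rho(\theta)<2\rho(\theta/2)$, then $x_0(\theta/2)\ge x_0(\theta)/8$ by Lemma B.1(a). In that case $X\ge\theta^2F(x_0(\theta))/8$ by (7), and Lemma B.1(c) gives $\rho(\theta)\ge\rho_*$. Thus
$$\rho(\theta)\ge\min\{\rho_*,\,2\rho(\theta/2)\}$$
for all large $\theta$. Iterating from an interval $[T,2T]$ on which $\rho$ has a positive minimum proves the claim. ∎

## C THE ONE-HOT LIMIT

Fix an arbitrary trajectory. By Lemma A.2, we can relabel the tokens and shift the origin of $\theta$ so that $u_0=\max_iu_i$ for all $\theta\ge0$ and each token is of one of two kinds. Write $d_j=x_0-x_j$ and $\delta_j=d_j'=u_0-u_j$.

- A *follower* has $d_j$ and $\delta_j$ positive and increasing.
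- A *companion* has $-d_j$ and $\delta_j$ nonnegative and nonincreasing. Token $0$ counts as a companion.

Since $x_0'=\sum_js_j\delta_j\ge0$, the function $M=F(x_0)$ is nondecreasing. Let $I(\theta)=\int_0^\theta M$. Then
$$M(0)\theta\le I\le\theta M,\qquad\operatorname{osc}u\le C+I,\qquad I\to\infty\ \text{ as }\theta\to\theta_*.\tag{8}$$
The last claim holds because $\sum_iu_i$ grows like $\tau$, while $\sum_iu_i\le pu_0=p(u_0(0)+I)$.

Under (P), at least one of the following cases occurs.

- **Case 1.** $a_0$ is bounded.
- **Case 2.** $a_0\to\infty$ and $f$ is of convex type.
- **Case 3.** $a_0\to\infty$, $f$ is of concave type, and (6) holds.

**Proposition C.1 (Followers are discarded).** *Under (P), every follower $j$ satisfies $F(x_j)/M\to0$.*

*Proof.* **Case 1.** Here $M$ is bounded, so $\theta_*=\infty$ by (8), and $x_0$ converges to some $x_\infty<x_+$. A companion $i$ has $\int_0^\infty(F(x_i)-M)\le\delta_i(0)$. Since $x_i-x_0$ is monotone, this forces $x_i\to x_\infty$.

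A follower has $d_j\to\infty$, so $x_j\to-\infty$. If a follower exists, (3) therefore gives $H(\infty)<\infty$. Hence $m=0$ and $F(x_j)\to0$.

**Case 2.** Here $M\to\infty$. We first show that
$$x_0\le C(1+\theta^2).\tag{9}$$
Let $N=\int_0^\theta I$. By (8), every $x_j$ is at least $-C(1+\theta+N)$. Since $\Phi(x)\ge F(0)\min(x,0)$, (3) gives a constant $C_1>0$ with
$$W:=\Phi(x_0)-C_1(1+\theta+N)\le0.$$
Now $x_0'=W'/M+C_1(1+I)/M$, and the last term is at most $C(1+\theta)$ by (8). Integration by parts gives
$$\int_0^\theta\frac{W'}M=\frac{W(\theta)}{M(\theta)}-\frac{W(0)}{M(0)}+\int_0^\theta\frac{WM'}{M^2}\le-\frac{W(0)}{M(0)}.$$
This proves (9).

If $\theta_*<\infty$, then (9) and $a_0\to\infty$ give $x_0\uparrow x_+<\infty$. A follower has $x_j\le x_+-d_j(0)$, so $F(x_j)$ is bounded.

If $\theta_*=\infty$, then $d_j\to\infty$. Distinguishing $x_j\ge0$ from $x_j<0$, we get
$$d_j''\ge\min\{F'(0)d_j,\ M-F(0)\}\to\infty.$$
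Thus $d_j/\theta^2\to\infty$, and $x_j\to-\infty$ by (9). Again $F(x_j)$ is bounded. In both situations $F(x_j)/M\to0$.

**Case 3.** Lemmas B.1(d) and B.2(a) give $m/\sup f=0$ and $\theta_*=\infty$. Since $\Phi(x_0)\to\infty$, (3) gives $H(\infty)=\infty$. A token that eventually has the smallest value eventually has nonincreasing $x_j$, so it is a follower. Lemma B.2 now gives $x_0\asymp Y$, and in particular $x_0\le KY$, for large $\theta$.

Let token $1$ be a follower that eventually has the smallest gap $d_j$.

*Step 1: $\limsup d_1/Y=\infty$.* Suppose that $d_1=O(Y)$. Then eventually $\min(d_1,x_0)\ge\lambda^{-2}d_1$ for some $\lambda\ge1$. By concavity of $F$ on $[0,\infty)$,
$$d_1''=F(x_0)-F(x_0-d_1)\ge F'(x_0)\min(d_1,x_0)\ge\lambda^{-2}F'(KY)\,d_1.$$
The function $v(\theta)=w_{\lambda^2K}(\theta/\lambda)$ satisfies $v''\le\lambda^{-2}F'(KY)v$, because $\lambda^2Y(\theta/\lambda)\ge Y(\theta)$. Lemma A.3(a), applied to a small multiple of $v$, gives $v=O(d_1)=O(Y(\theta/\lambda))$. This contradicts (6).

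*Step 2: the followers become light.* Choose $\theta_n\to\infty$ with $d_1(\theta_n)/Y(\theta_n)\to\infty$. On $[\theta_n,2\theta_n]$, every follower has
$$x_j\le4KY(\theta_n)-d_1(\theta_n),$$
and the right side tends to $-\infty$. Since $M\to\sup f$ and $m/\sup f=0$, for large $n$ we obtain
$$F(x_j)\le\frac M{8p}\quad\text{for every follower }j\tag{10}$$
on this interval.

*Step 3: they stay light.* Suppose (10) holds on $[\theta_n,\theta]$, where $\theta\ge2\theta_n$. The function $I$ is convex with $I(0)=0$, so every follower has
$$\delta_j(\theta)\ge\tfrac78\big(I(\theta)-I(\theta_n)\big)\ge\tfrac7{16}I(\theta).$$
Companions have bounded $\delta_i$, and the followers have total weight at most $1/8$. Hence $x_0'\le C+I/8$, with $C$ independent of $n$. For $n$ large,
$$x_j'=x_0'-\delta_j\le C-\tfrac5{16}I\le-\tfrac14I\tag{11}$$
at time $\theta$. So $F(x_j)/M$ is strictly decreasing there, and (10) persists forever. Therefore (11) holds for all large $\theta$. It follows that $x_j\to-\infty$ and $F(x_j)/M\to m/\sup f=0$. ∎

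*Proof of Theorem 3.2, (a)⇒(b).* If a token leads at some time, Lemma A.2 shows that all other tokens are its followers. Proposition C.1 shows that their weights vanish. ∎

## D A LEADER APPEARS FROM ALMOST EVERY INITIALIZATION

Assume (P), and keep the notation of Appendix C. Call a trajectory *exceptional* if it has a companion $j\ne0$. We first show that the value gap $\delta_j$ then closes quickly.

**Lemma D.1.** *In Cases 1 and 2, a companion $j$ satisfies $\delta_j=O(I^{-q})$ for every $q\ge1$. Moreover $\int_0^{\theta_*}I^4\,d\theta=\infty$.*

*Proof.* In Case 1, $\theta_*=\infty$ and $I\asymp\theta$. Since $x_0$ and $x_j$ both tend to $x_\infty$, we have $c_{0j}\ge\varepsilon^2$ for some $\varepsilon>0$. Lemma A.3(b), with $d=x_j-x_0$ and $v=e^{\varepsilon\theta}$, gives exponential decay of $\delta_j$.

In Case 2, let $c=F'(x_0)$. Eventually $c$ is nondecreasing and $c_{0j}\ge c>0$. Proposition C.1 and (8) give $x_0'=\sum_is_i\delta_i=o(I)$. Hence
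$$I''=M'=c\,x_0'=o(cI).$$
For every $\varepsilon>0$, we thus have $(M^2)'\le\varepsilon c\,(I^2)'$ eventually. Monotonicity of $c$ gives $M^2\le C_\varepsilon+\varepsilon cI^2$, so $M^2=o(cI^2)$. For $v=I^q$,
$$\frac{v''}v=q\frac{I''}I+q(q-1)\frac{M^2}{I^2}=o(c).$$
Lemma A.3(b) gives $\delta_j=O(I^{-q})$.

Suppose now that $\int I^4<\infty$ in Case 2. Then $\theta_*<\infty$. By the proof of Proposition C.1, $x_0\uparrow x_+<\infty$ and the followers have bounded $F(x_i)$. All companions tend to $x_+$.

Let $P$ be the sum of $\Phi(x_i)$ over the companions. By (3), $-P'$ is the sum of $F(x_i)x_i'$ over the followers, so $|P'|\le CI$ eventually. Thus $P$ converges and $\Phi(x_+)<\infty$. By Cauchy–Schwarz,
$$\Phi(x_+)-\Phi(x_0(\theta))\le P(\theta_*)-P(\theta)\le C\int_\theta^{\theta_*}I\le C\Big(\int_\theta^{\theta_*}I^{-2}\Big)^{1/2}\le\frac C{\sqrt{M(\theta)I(\theta)}}.$$
The last step uses $I'\ge M(\theta)$ on $[\theta,\theta_*)$.

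In the original coordinate, this implies $\int_a^\infty f/f'\le Cf(a)^{-1/2}$ for all large $a$. Let $L_n$ be the length of the interval on which $2^n\le f\le2^{n+1}$. Integrating over that interval, we get
$$L_n^2\le\int\frac f{f'}\cdot\int\frac{f'}f\le C2^{-n/2}$$
for large $n$. These intervals cover a half-line but have summable lengths, a contradiction. ∎

**Lemma D.2.** *In Case 3, put $R(\theta)=\theta F(\theta^2)$. Then:*

(a) $\operatorname{osc}u=O(R)$;

(b) *every companion has $\delta_j=o(1/R)$;*

(c) *the difference between the values of any two followers is bounded.*

*Proof.* By Lemmas B.1(b) and B.2(a), $\max_ix_i\le K\theta^2$ for $\theta\ge1$ and some $K\ge1$. Part (a) follows from (7) and (8).

(b) The function $\delta_j$ is nonincreasing, and it is integrable because $x_j-x_0\ge0$. Hence $\theta\delta_j\to0$, which suffices if $f$ is bounded.

If $f$ is unbounded, let $v''=F'(K\theta^2)v$ with $v(0)=0$ and $v'(0)=1$. We have
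$$v'(\theta)=1+\int_0^\theta\frac{v(h)}h\,hF'(Kh^2)\,dh,\qquad\int_0^\theta hF'(Kh^2)\,dh=\frac{F(K\theta^2)-F(0)}{2K}\to\infty.$$
Since $v(h)\ge h$, we get $v'\to\infty$ and hence $v(h)/h\to\infty$. Using the same identities again gives $v'(\theta)/F(\theta^2)\to\infty$. As $v(\theta)\ge\frac\theta2v'(\theta/2)$, (7) yields $v/R\to\infty$. Eventually $c_{0j}\ge F'(K\theta^2)$, so Lemma A.3(b) gives $\delta_j\le C/v=o(1/R)$.

(c) Order two followers $i,k$ so that $d=x_i-x_k\ge0$ eventually. Then $d'$ is eventually nondecreasing, and it is bounded if it stays nonpositive.

Otherwise $d$ and $d'$ are eventually positive and increasing, so $d\le C\theta d'\le CId'$ for large $\theta$. Let $\bar F=\int_0^1F(x_k+\lambda d)\,d\lambda>0$. By (11), $\bar F'\le-c_{ik}I/4$. Therefore
$$(\log d')'=c_{ik}\,\frac d{d'}\le Cc_{ik}I\le-4C\bar F'.$$
Integrating shows that $d'=u_i-u_k$ is bounded. ∎

*Proof of Theorem 3.2, (a)⇒(d).* A trajectory is not exceptional exactly when, at some finite time, one token has both a strictly largest value and a strictly largest score. This is an open condition on the initialization, and it implies a one-hot limit by (b). It remains to show that the exceptional initializations form a null set.

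By Fubini's theorem, we may fix $a(0)$. Adding a constant to all coordinates of $u$ commutes with the flow, so we regard $z=u(0)$ as a point of $Q=\mathbb R^p/\mathbb R\mathbf 1$, with norm $\operatorname{osc}$. The map $\mathbf V(0)\mapsto z$ is linear and onto. It is therefore enough to show that the exceptional $z$ form a null set in $Q$.

We return to the original origin of $\theta$. This does not affect Lemma D.2, since $R(\theta+T)\asymp R(\theta)$ for fixed $T$. Let $\mathcal T_\theta z=u(\theta)\in Q$, defined when $\theta<\theta_*(z)$. By Lemma A.4, $\mathcal T_\theta$ is injective with a $1$-Lipschitz inverse. Lebesgue measure on $Q$ is a multiple of the $(p-1)$-dimensional Hausdorff measure of this norm, so
$$|\mathcal T_\theta^{-1}(B)|\le|B|\quad\text{for every Borel set }B\subset Q.\tag{12}$$

*Cases 1 and 2.* The function
$$\chi(\theta,u)=(1+\theta)^{-2}(1+\operatorname{osc}u)^{-p}\sum_{i\ne j}|u_i-u_j|^{-1/2}$$
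is integrable on $[0,\infty)\times Q$. By (12) and Tonelli's theorem, $\int_0^{\theta_*(z)}\chi(\theta,\mathcal T_\theta z)\,d\theta$ is finite for almost every $z$.

On an exceptional trajectory, (8) gives $1+\theta=O(I)$ and $1+\operatorname{osc}u=O(I)$. Lemma D.1 then gives $\chi\ge I^4$ eventually, so the integral is infinite. These $z$ form a null set.

*Case 3.* Recall that a follower exists in this case. There are finitely many choices of the token labelled $0$, the partition into companions and followers, a companion $j\ne0$ and a follower $l$. Fix one such choice.

For an integer $n$ and $\varepsilon>0$, let $B_{n,\varepsilon}(\theta)\subset Q$ be defined by
$$|u_0-u_j|\le\frac\varepsilon{R(\theta)},\qquad|u_0-u_l|\le nR(\theta),\qquad|u_0-u_i|\le n,\qquad|u_l-u_k|\le n.$$
Here $i$ ranges over the companions other than $0$ and $j$, and $k$ over the followers other than $l$. These $p-1$ differences are linear coordinates on $Q$. Hence $|B_{n,\varepsilon}(\theta)|\le C_n\varepsilon$, uniformly in $\theta$.

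Let $A_n$ be the set of $z$ with $\theta_*(z)=\infty$ such that, for every $\varepsilon>0$, we have $\mathcal T_\theta z\in B_{n,\varepsilon}(\theta)$ for all large integers $\theta$. By Lemma D.2, each exceptional $z$ with the given choice lies in some $A_n$. By (12) and Fatou's lemma, $|A_n|\le C_n\varepsilon$ for every $\varepsilon$. So each $A_n$ is null. ∎

## E SHARED SINKS

*Proof of Theorem 3.3.* Since (P) fails, $f$ is of concave type, and there are $K\ge1$ and $A>0$ such that $w:=w_K\le AY$ on $[1,\infty)$. Then $Y\ge\theta/A$ there. Lemma B.1(b) gives $H(\infty)=\infty$ and
$$\frac{Y}{\theta^2F(Y)}\longrightarrow\frac m{\sup f}=0.\tag{13}$$
Take $C_f=1+2^{13}K^2$, so that $p-k\ge2^{13}K^2k$. We call the tokens $i<k$ *upper* and the others *lower*.

*Step 1: a reference trajectory.* Start with equal scores, with $u_i(0)=1$ for upper tokens and $u_j(0)=0$ for lower tokens. By uniqueness, the tokens within each group remain identical. The upper coordinates increase and the lower ones decrease.

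Lemma B.2(b) applies with $n=p-k$ and $b\ge4K^2$. It shows that the upper coordinates are eventually at least $2KY$ and that the lower ones tend to $-\infty$. So this trajectory eventually satisfies
$$x_i>KY\quad(i<k),\qquad F(x_j)<\tfrac12F(Y)\quad(j\ge k).\tag{14}$$

*Step 2: choice of a neighborhood.* Fix a compact neighborhood of the reference initial state. On it, $|E|$ is bounded and $\max_ix_i\le K_1Y$ for $\theta\ge1$, by Lemma B.2(a). Choose $T\ge1$ such that, for $\theta\ge T$, the reference trajectory satisfies (14) and, throughout the neighborhood,
$$K_1Y\le\frac{\theta^2F(Y)}{128},\qquad F\Big(-\frac{\theta^2F(Y)}{128}\Big)<\frac{F(Y)}2,\qquad|E|\le\frac{YF(Y)}{256}.\tag{15}$$
This is possible by (13) and because $Y\to\infty$.

Put $\varepsilon=K/(2A)$. By continuous dependence on initial data, every trajectory from a smaller open neighborhood has the following properties.

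- Condition (14) holds on $[T,2T]$.
- At time $T$, each upper token exceeds each lower token in both $x$ and $u$. By Lemma A.2, this persists.
- At time $T$, any two upper tokens have $|x_i-x_l|\le\varepsilon w$ and $|u_i-u_l|\le\varepsilon w'$.

This neighborhood contains states with equal scores and strictly ordered values.

*Step 3: condition (14) persists.* Suppose it holds on $[T,\theta)$, where $\theta\ge2T$. For $i$ upper and $j$ lower, (7) and Lemma B.1(a) give $(x_i-x_j)''\ge F(Y(\theta))/8$ on $[\theta/2,\theta]$. Hence $x_i-x_j\ge\theta^2F(Y)/64$ at time $\theta$, and by (15),
$$x_j(\theta)\le-\frac{\theta^2F(Y)}{128}.\tag{16}$$
This gives the second inequality of (14) at $\theta$.

Next, (3), (4), (15) and (16) give
$$k\,\Phi\Big(\max_{i<k}x_i\Big)\ge E+\frac{p-k}{128}YF(Y)\ge\frac{p-k}{256}YF(Y)\ge4K^2k\,YF(Y)\ge k\,\Phi(2KY).$$
So some upper token has $x_i\ge2KY$ at time $\theta$.

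Any two upper tokens have $c_{il}\le F'(KY)$ on $[T,\theta]$. Applying Lemma A.3(a) to $\varepsilon w$ and $\pm(x_i-x_l)$ gives
$$|x_i-x_l|\le\varepsilon w\le\tfrac12KY.\tag{17}$$
Every upper coordinate is therefore at least $\frac32KY$ at time $\theta$. Thus (14) has no first time of failure, and (14), (16) and (17) hold for all $\theta\ge2T$.

*Step 4: the limit.* By (14) and (16), the lower weights vanish, since $m/\sup f=0$.

Let $c=F'(KY)$. By (17), two upper tokens satisfy $|F(x_i)-F(x_l)|\le\varepsilon cw$. Since $c$ is nonincreasing,
$$w'^2=1+\int_0^\theta2cww'\ge cw^2.$$
Convexity gives $w'(\theta)\le w(2\theta)/\theta\le4AY/\theta$, and (7) gives $c\le F(Y)/Y$. By (13),
$$\frac{cw}{F(Y)}\le\frac{\sqrt c\,w'}{F(Y)}\le4A\sqrt{\frac Y{\theta^2F(Y)}}\longrightarrow0.$$
Every upper token has $F(x_i)\ge F(Y)$, so the ratio of any two upper weights tends to $1$. ∎

*Completion of the proof of Theorem 3.2.* We have proved (a)⇒(b) and (a)⇒(d), and (b)⇒(c) is immediate. Suppose that (a) fails. If $m/\sup f>0$, then $s_i\ge m/(p\sup f)$ at all times. Otherwise Theorem 3.3 applies. In either case both (c) and (d) fail. ∎

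## F THRESHOLDS AND RATES

*Proof of Corollary 3.4.* (a) Only the concave type needs an argument. Lemma B.1 gives $w_K/Y\ge\theta/(CH(\theta^2))$, which implies (6).

Now suppose $f'/f^{3/2}\to\infty$ at $a_-$. For $X=-G(a)$ and any $\varepsilon>0$,
$$X=\int_a^{a_*}\frac{f'}{f'^2}\le C_\varepsilon+\varepsilon f(a)^{-2}.$$
So $F(-X)=o(X^{-1/2})$ and $H(X)=o(\sqrt X)$.

If $f$ is log-concave, then $f'/f$ is bounded below on $(a_-,a_*]$. Thus $X\le C/f(a)$, which forces $m=0$. Hence $f'/f^{3/2}\to\infty$ at $a_-$.

(b) On $[a_*,\infty)$, set $f(a)=c_1-c_2\exp(-e^{a-a_*})$, with $c_1,c_2$ chosen to match the value and slope at $a_*$. This kernel is bounded and of concave type, and $H$ is unchanged. Moreover,
$$\int_0^\infty xF'(x)\,dx=\int_0^\infty(c_1-F)\,dx=\int_{a_*}^\infty\frac{c_1-f}{f'}\,da=1.$$
Since $Y\asymp H(\theta^2)$, we have $Y\ge\varepsilon\theta$ for large $\theta$. So $\int_0^\infty\theta F'(Y)\,d\theta<\infty$, and Lemma B.1(d) gives $w_1=O(\theta)=O(Y)$.

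(c) The kernel is bounded, so it is of concave type. At $\pm\infty$ we have $|G(a)|\asymp|a|^{2+r_\pm}$, and at $-\infty$ we have $H(-G(a))=\int_a^{a_*}f/f'\asymp a^2$. Therefore
$$Y\asymp\theta^\eta,\quad\eta=\frac4{2+r_-},\qquad F'(x)\asymp x^{-\nu},\quad\nu=\frac{2+2r_+}{2+r_+}\in(1,2).$$
Thus $F'(KY)\asymp K^{-\nu}\theta^{-\eta\nu}$, uniformly in $K,\theta\ge1$.

If $\eta\nu<2$, then $\theta^2F'(KY)\to\infty$. The function $v=\theta^3$ eventually satisfies $v''\le F'(KY)v$, so $\theta^3=O(w_K)$ by Lemma A.3(a). Since $Y=O(\theta^2)$, (6) holds.

If $\eta\nu\ge2$, then $\eta>1$. For large $K$, we have $(\theta^\eta)''\ge F'(KY)\theta^\eta$ on $[1,\infty)$. Lemma A.3(a) gives $w_K=O(\theta^\eta)=O(Y)$, and (6) fails.

Finally, $\eta\nu<2$ is equivalent to $1/r_--1/r_+<1/2$.

(d) The kernel is of concave type and not of convex type. Here $Y\asymp\theta^2$ and $G(a)\asymp a^2(\log a)^{1-q}$, so $F'(x)\asymp(\log x)^{q-1}/x$ at infinity. If $q>1$, then $\theta^2F'(KY)\to\infty$, and (6) holds as in (c). If $q\le1$, then $F'(KY)\le2/\theta^2$ on $[1,\infty)$ for large $K$. Comparison with $\theta^2$ gives $w_K=O(Y)$. ∎

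*Proof of Theorem 3.5.* By (1), $s\to e_0$ implies $u_0\sim\tau$ and $u_j=o(\tau)$. Hence
$$\bar u\sim\tau,\qquad\bar u-u_j\sim\tau,\qquad u_0-\bar u\sim\tau\sum_{i\ne0}s_i.\tag{18}$$

(a) Eventually $a_0$ increases and the other scores decrease. Since $f'/f$ is bounded, $\Phi(G(a))=\int_{a_*}^af/f'$ tends to $\pm\infty$ at $\pm\infty$.

If $a_0$ were bounded, all other scores would tend to $-\infty$, contradicting (3). So $a_0\to\infty$, and by (3) some other score tends to $-\infty$. Since $dx_j/d\tau\sim-\tau/Z$ for every $j\ne0$, all these $x_j$ tend to $-\infty$ and their ratios tend to $1$.

L'Hôpital's rule gives $|G(a)|f(a)\to g_-^{-2}$ as $a\to-\infty$. Therefore $s_i/s_j\to1$ for $i,j\ne0$.

Let $g_i=f'(a_i)/f(a_i)$. By (1), $d\log f(a_i)/d\tau=g_i^2s_i(u_i-\bar u)$, which gives
$$\frac d{d\tau}\frac1{s_j}=g_j^2(\bar u-u_j)+\frac1{s_j}\sum_ig_i^2s_i^2(u_i-\bar u).$$
By (18), the first term is $(g_-^2+o(1))\tau$. The summand $i=0$ contributes $((p-1)g_+^2+o(1))\tau$, and the other summands contribute $o(\tau)$. Integrating proves (a).

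(b) Here (3) says that $Z=\|a\|^2$ is constant. Thus $d\log s_j/d\tau=4(u_j-\bar u)/Z\sim-4\tau/\|a(0)\|^2$, and integrating proves (b).

(c) For the logistic loss, $\|\beta_*\|\,t=\int_0^\tau(1+e^{\|\beta_*\|\bar u})$. Since $\bar u\sim\tau$, we get $\log t\sim\|\beta_*\|\tau$. ∎
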